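# Adaptivity Is Worth One Bit in the Worst Case under Maximal Leakage Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—An adversary interacts $n$ times with a system holding a finite random variable $X$, and the maximal leakage of each stage is limited by a budget. For binary $X$, Issa and Wagner showed that the transcript of any adaptive attack can be generated from a non-adaptive one with the same budgets. We determine how much of this survives on arbitrary finite alphabets. Given a public seed, a non-adaptive mechanism can always reproduce the transcript with probability at least $1/2$. Hence adaptivity at most doubles the probability of guessing any randomized function of $X$. The factor $2$ is optimal: in the worst case over alphabets and secrets, it is approached whenever the total budget tends to infinity and the largest stage budget tends to zero. If every budget is a whole number of bits, the worst-case factor is at most $e/(e-1)$ and tends to this value as $n\to\infty$. In these two asymptotic regimes, we also find the exact effect of giving the non-adaptive adversary a different total budget. Finally, with a public seed and equal budgets, the transcript can be generated without error if it may be erased with probability $0.752$.**

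***Index Terms*—composition, adaptivity, maximal leakage, channel simulation, correlation inequalities**

## I. Introduction

Suppose a system stores data $X$, and an adversary wishes to guess a secret $U$ correlated with it. The adversary queries the system $n$ times and receives $Y_1,\ldots,Y_n$. Each answer is allowed a limited *maximal leakage* [2], [3], defined for a channel $W$ by

$$\mathscr L(W)=\log\sum_y\max_x W(y|x). \tag{1}$$

An adaptive adversary chooses each query after seeing the earlier answers, whereas a non-adaptive one submits all queries at once. An assessment of the system that considers only the second kind is useful to the extent that the first kind cannot do much better.

Issa and Wagner [1] proved that for binary $X$ it cannot do better at all. Every adaptive mechanism is a degraded version of independent erasure channels with the same budgets, so adaptivity is useless whatever the adversary's goal. Differential privacy has a similar property [5], while the class of exponential mechanisms does not [6]. For a fixed finite set of actions, Boreale and Pampaloni [7] showed that non-adaptive strategies match adaptive ones if their length may grow by a factor equal to the number of actions. On larger alphabets, the total maximal leakage is at most the sum of the budgets [8], and Makur and Singh [9] refined this bound for channels satisfying a coupling condition.

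Bounds on total leakage do not compare the two adversaries on a *given* secret. For example, when all budgets are whole numbers of bits, the largest total leakage is attained non-adaptively by revealing digits of $X$. Those digits need not help in guessing $U$.

In this paper, we ask what fraction of an adaptive attack a non-adaptive adversary can reproduce, for the worst finite alphabet and secret. The answer is $1/2$. Every adaptive transcript can be reproduced with probability at least $1/2$ using the same budgets and a public seed. Adaptivity therefore lowers the conditional min-entropy of any secret by at most one bit. Our main contribution is the converse: the full bit is approached whenever a large budget is divided into small stages. For many stages of whole bits, the sharp constant is $1-1/e$ instead. If the non-adaptive adversary receives $\Delta$ extra nats in total, these two limits become $1/(1+e^{-\Delta})$ and $1-\exp(-e^{\Delta})$.

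The closest results concern one-shot coding. The constant $1-1/e$ is the sharp ratio between unassisted and non-signaling channel coding, by Barman and Fawzi [11]. It is also the sharp ratio for simulating a channel with a noiseless message, by Oufkir, Fawzi and Berta [10]. Our construction for whole bits is the rounding scheme of [10]. The general construction combines rejection sampling with random coding, and its success probability has the form given by the Poisson matching lemma of Li and Anantharam [12].

These works do not yield our converse. A stage with small leakage can have arbitrarily many outputs, so messages cannot be counted, and the hard instance must be solvable adaptively in small steps. We use the problem of finding an open path in a randomly thinned tree.

## II. Main Results

*Notation:* Alphabets are finite and logarithms are natural. The adaptive budgets are $\vec\ell\in(0,\infty)^n$, and the non-adaptive budgets are $\vec b\in(0,\infty)^m$. We write

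$$L=\sum_i\ell_i,\qquad B=\sum_i b_i,\qquad \theta=e^{B-L}.$$

We call $\vec b$ *integral* if every $e^{b_i}$ is an integer. The probability of guessing $U$ from $Y$ is $\mathsf G(U|Y)=\sum_y\max_uP_{UY}(u,y)$, and $\mathsf G(U)=\max_uP_U(u)$. Mechanisms depend on $U$ only through $X$.

**Definition 1.** *Following [1], a channel $W(y^n|x)=\prod_iW_i(y_i|x,y^{i-1})$ is an $\vec\ell$-leakage adaptive mechanism ($\vec\ell$-LAM) if $\mathscr L(W_i(\cdot|\cdot,y^{i-1}))\le\ell_i$ for all $i$ and $y^{i-1}$. A channel $V(z^m|x)=\prod_iV_i(z_i|x)$ is a $\vec b$-leakage non-adaptive mechanism ($\vec b$-LNM) if $\mathscr L(V_i)\le b_i$ for all $i$.*

**Definition 2.** *A channel from $X$ to $\tilde Y$ is $\vec b$-simulable if it can be realized as follows. A public seed $R$, independent of $X$, selects a $\vec b$-LNM. That mechanism produces $Z^m$, and $\tilde Y$ is generated from $(R,Z^m)$.*

**Definition 3.** *The non-adaptive fraction is*

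$$\kappa(\vec\ell,\vec b)=\inf_{P_{UX}}\ \frac{\sup_{\vec b\text{-LNM}}\mathsf G(U|Z^m)}{\sup_{\vec\ell\text{-LAM}}\mathsf G(U|Y^n)}, \tag{2}$$

*where the infimum ranges over all finite alphabets and joint distributions. We abbreviate $\kappa(\vec\ell)=\kappa(\vec\ell,\vec\ell)$.*

A constant $U$ shows that $\kappa\le1$. The definition also covers all nonnegative gain functions [4], since the product of a prior and a gain function can be normalized to a joint distribution.

**Theorem 1.** *For all budgets $\vec\ell,\vec b$, every input alphabet, and every $\vec\ell$-LAM $W$, there is a $\vec b$-simulable channel $\tilde W$ such that*

$$\tilde W(y^n|x)\ge\gamma\,W(y^n|x)\quad\text{for all }x,y^n, \tag{3}$$

*with $\gamma=\theta/(1+\theta)$. If $\vec b$ is integral, one can take $\gamma=1-e^{-\theta}$. In either case $\kappa(\vec\ell,\vec b)\ge\gamma$.*

Inequality (3) gives a coupling in which $X-(R,Z^m)-\tilde Y$ is a Markov chain and $\Pr(\tilde Y=Y^n\mid X,Y^n)\ge\gamma$. Unlike the erasure channels of [1], the non-adaptive mechanism depends on $W$. Both values of $\gamma$ are asymptotically optimal.

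**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is an $N$ such that the following hold for all $\vec\ell$ and $\vec b$.*

*(a) If $\sum_i\min\{b_i,1\}\ge N$, then $\kappa(\vec\ell,\vec b)\le1-e^{-\theta}+\varepsilon$.*

*(b) If $B\ge N$ and $\max_ib_i\le1/N$, then $\kappa(\vec\ell,\vec b)\le\dfrac{\theta}{1+\theta}+\varepsilon$.*

No assumption is made on how the adaptive budget is divided. Taking $\vec b=\vec\ell$ in the two theorems gives the following.

**Corollary 1.** *We have $\inf_{\vec\ell}\kappa(\vec\ell)=1/2$, and $\kappa(\vec\ell)\to1/2$ whenever $L\to\infty$ and $\max_i\ell_i\to0$. For integral budgets, $\kappa(\vec\ell)\ge1-1/e$, and $\kappa(\vec\ell)\to1-1/e$ as $n\to\infty$.*

**Remark 1.** *The alphabets used in Theorem 2 grow with the budgets. For equal budgets $\ell$ with $e^\ell$ a fixed non-integer, we do not determine the limit as $n\to\infty$. The theorems place all limit points in $[1/2,\,1-1/e]$ and show that they approach $1/2$ as $\ell\to0$.*

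### A. Proof of Theorem 1

Write $y$ for $y^n$, and put $p=e^{-L}$ and $q=e^{-B}$. The first lemma is standard rejection sampling.

**Lemma 1.** *For every $K\ge1$ there is a finite seed $R$ that determines transcripts $A_1,\ldots,A_K$ and a map $J:\mathcal X\to\{1,\ldots,K+1\}$ such that, for all $x,y$ and $j\le K$,*

$$\Pr(J(x)=j,\ A_j=y)=p(1-p)^{j-1}W(y|x). \tag{4}$$

*Proof of Lemma 1:* Bound $W(y|x)$ by $\prod_i\max_{x'}W_i(y_i|x',y^{i-1})$. Summing this product over $y_n,\ldots,y_1$ in turn gives at most $e^L$. Thus there is a distribution $P$ with $pW(y|x)\le P(y)$ for all $x,y$.

Draw $A_j\sim P$ and uniform variables $\xi_j\in[0,1]$, all independently. Say that $x$ accepts $j$ if $\xi_j\le pW(A_j|x)/P(A_j)$. Let $J(x)$ be the first accepted index, or $K+1$ if there is none. Each trial is accepted with value $y$ with probability $pW(y|x)$, which gives (4). The seed need only record the $A_j$ and the map $J$. ∎

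**Lemma 2.** *For every map $J:\mathcal X\to\{1,\ldots,K+1\}$, there is a $\vec b$-LNM whose outputs determine a set $S$ with the following law. Given $X=x$, it contains $J(x)$, and it contains each other index independently with probability $q$.*

*Proof of Lemma 2:* Let $Q_i$ be the law of a random subset containing each index independently with probability $e^{-b_i}$. Set

$$V_i(z|x)=e^{b_i}Q_i(z)\mathbf 1\{J(x)\in z\}.$$

This is $Q_i$ conditioned to contain $J(x)$, and $\sum_z\max_xV_i(z|x)\le e^{b_i}$. Take $S=Z_1\cap\cdots\cap Z_m$. ∎

Now combine the lemmas, and output $A_j$ for the smallest $j\in S$ (or $A_1$ if that index is $K+1$). If $J(x)=j$, the smallest element of $S$ is $j$ with probability $(1-q)^{j-1}$, whatever the seed. Therefore

$$\tilde W(y|x)\ge W(y|x)\sum_{j=1}^Kp\,[(1-p)(1-q)]^{j-1}.$$

As $K\to\infty$, the sum tends to $p/(p+q-pq)$. This exceeds $p/(p+q)=\theta/(1+\theta)$, so a finite $K$ gives (3).

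If $\vec b$ is integral, take $K=e^B$. Send $\min\{J(X),K\}$ as $m$ digits, the $i$th of which has $e^{b_i}$ possible values, and output the corresponding $A_j$. By (4), inequality (3) holds with constant $1-(1-p)^K\ge1-e^{-\theta}$.

Finally, (3) and data processing give

$$\gamma\,\mathsf G(U|Y^n)\le\mathsf G(U|\tilde Y)\le\mathsf G(U|R,Z^m).$$

The right side is an average over seeds, so some fixed seed does at least as well. ∎

### B. Proof of Theorem 2

Consider the rooted $d$-ary tree of depth $n$. Each edge at level $i$ is *open* with probability $e^{-\ell_i}$, independently of all others. Let $X$ be the configuration of edges and $\pi$ its law. A vertex is *alive* if its path from the root is open, so each leaf is alive with probability $e^{-L}$. The adversary succeeds if it names an alive leaf.

**Lemma 3.** *If, for every $d$, no $\vec b$-LNM allows success with probability greater than $s^\star$, then $\kappa(\vec\ell,\vec b)\le s^\star$.*

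*Proof of Lemma 3:* An adaptive adversary walks down from the root. At stage $i$, the system outputs a child of the current vertex. It assigns probability at most $e^{\ell_i}/d$ to each child, placing as much as possible on children joined by open edges. This is an $\vec\ell$-LAM. The current vertex depends only on earlier levels, so the success probability is

$$\prod_{i=1}^n\mathbb E\min\left\{1,\ \frac{e^{\ell_i}}d\,\mathrm{Bin}(d,e^{-\ell_i})\right\}.$$

This tends to $1$ as $d\to\infty$.

For leaves $u$, define

$$P_{UX}(u,x)=e^Ld^{-n}\,\pi(x)\,\mathbf 1\{u\text{ is alive in }x\}.$$

For any mechanism, the probability of guessing $U$ is $e^Ld^{-n}$ times the optimal success probability under $\pi$. This factor cancels in (2). Configurations without an alive leaf may be deleted to give $X$ full support, since a mechanism on the smaller alphabet extends to them by copying a row. ∎

Fix $d$, a $\vec b$-LNM, and a decoder $\phi$ mapping $z=z^m$ to a leaf. It suffices to consider deterministic decoders. Write $V_x$ for the law of $Z^m$ given $X=x$. After deleting impossible outputs, let $Q_i$ be the distribution proportional to $\max_xV_i(\cdot|x)$, and put $Q=\prod_iQ_i$ and $c_i=e^{b_i}$. Then

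$$V_i(\cdot|x)\le c_iQ_i,\qquad V_x\le e^BQ. \tag{5}$$

Let $G_x=\{z:\phi(z)\text{ is alive in }x\}$ and $s(x)=V_x(G_x)$. The success probability satisfies

$$\mathbb E\,s(X)\le e^B\,\mathbb E\,Q(G_X)=\theta. \tag{6}$$

Given $0<\tau\le L$, let $h$ be the least depth with $\ell_1+\cdots+\ell_h\ge\tau$. A vertex at depth $h$ is alive with probability at most $e^{-\tau}$. Two leaves with different ancestors at depth $h$ share at most $h-1$ edges, so both are alive with probability at most $e^{\tau-2L}$. For each vertex $v$ at depth $h$, define

$$D_v=\{z:\phi(z)\text{ equals or descends from }v\},\qquad s_v(x)=V_x(G_x\cap D_v).$$

Thus $s(x)=\sum_vs_v(x)$. The next lemma shows that a non-adaptive attack with many stages draws almost all of its success from one subtree.

**Lemma 4.** *Suppose there are disjoint sets of stages $I_1,\ldots,I_r$ with $\sum_{i\in I_j}b_i\ge2\tau$ for each $j$. Then*

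$$\mathbb E\,s(X)\le\mathbb E\max_vs_v(X)+\theta e^{-\tau/2}+r^{-1/2}. \tag{7}$$

*Proof of Lemma 4:* Fix $x$ and draw $Z\sim V_x$. Let $Z'$ agree with $Z$ on $I_j$ and be redrawn independently, with the same marginals, elsewhere. Let $C_j(x)$ be the probability that $\phi(Z)$ and $\phi(Z')$ are both alive and have different ancestors at depth $h$.

Put $F_v=\mathbf 1\{Z\in G_x\cap D_v\}$ and $F_{v,j}=\mathbb E[F_v|Z_{I_j}]$. Suppressing $x$, we have

$$C_j=\sum_{v\ne w}\mathbb E[F_{v,j}F_{w,j}]=\mathbb E\Big(\sum_vF_{v,j}\Big)^2-\sum_v\mathbb EF_{v,j}^2\ \ge\ s^2-\sum_vs_v^2-\sum_v\operatorname{Var}F_{v,j}.$$

The blocks $Z_{I_j}$ are independent. Hence the variables $F_{v,j}-s_v$, $j\le r$, are projections of $F_v-s_v$ onto orthogonal subspaces, and

$$\sum_j\operatorname{Var}F_{v,j}\le\operatorname{Var}F_v\le s_v.$$

Since $\sum_vs_v^2\le s\max_vs_v$ and $s\le1$, it follows that

$$\frac1r\sum_jC_j\ \ge\ s\big(s-\max_vs_v\big)-\frac1r\ \ge\ \big(s-\max_vs_v\big)^2-\frac1r. \tag{8}$$

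On the other hand, let $Q^{(j)}$ be the law of the pair constructed in the same way from $Q$. It does not depend on $x$. The coordinates in $I_j$ are drawn only once, so by (5) the law of $(Z,Z')$ is at most $e^{2B-2\tau}Q^{(j)}$. Averaging over $X$ for each fixed pair gives

$$\mathbb E\,C_j(X)\le e^{2B-2\tau}e^{\tau-2L}=\theta^2e^{-\tau}.$$

Together with (8) and the Cauchy–Schwarz inequality, this proves (7). ∎

The $s_v$ can depend on $x$ in an arbitrary way. We replace them by the larger quantities

$$\bar s_v(x)=\max_{x'}V_{x'}(G_x\cap D_v),$$

and set $\nu(t)=\sum_v\Pr(\bar s_v(X)>t)$ for $t\in[0,1]$. We will twice use the inequality

$$\prod_v(1-a_v)\ge e^{-\sum_va_v}-\sum_va_v^2,\qquad a_v\in[0,1], \tag{9}$$

which follows from $0\le e^{-a}-(1-a)\le a^2$ by replacing one factor at a time.

**Lemma 5.** *We have $\int_0^1\nu(t)\,dt\le\theta$, and*

$$\mathbb E\max_vs_v(X)\le\int_0^1\big(1-e^{-\nu(t)}\big)\,dt+\theta e^{-\tau}. \tag{10}$$

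*Proof of Lemma 5:* By (5),

$$\int_0^1\nu(t)\,dt=\sum_v\mathbb E\,\bar s_v(X)\le e^B\sum_v\mathbb E\,Q(G_X\cap D_v)=\theta.$$

Opening an edge can only enlarge $G_x$, so each $\bar s_v$ is non-decreasing in $x$. It vanishes unless $v$ is alive, so $\Pr(\bar s_v>t)\le e^{-\tau}$.

Harris's inequality [13] states that, for independent bits, the probability of an intersection of decreasing events is at least the product of their probabilities. With (9), it gives

$$\Pr\big(\max_v\bar s_v\le t\big)\ge\prod_v\big(1-\Pr(\bar s_v>t)\big)\ge e^{-\nu(t)}-e^{-\tau}\nu(t).$$

Integrating over $t$ proves (10). ∎

These lemmas suffice for part (a). Part (b) reflects a second loss: small stages cannot separate the candidate subtrees much better than a random code does.

In the next two lemmas, expectations are under $Q$, and $\mathbb E_i$ averages over coordinate $i$. Call a function $g\ge0$ *spread* if $g\le c_i\mathbb E_ig$ everywhere, for every $i$. By (5), each ratio $V_x/Q$ is spread, and so is every nonnegative combination of these ratios.

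If $f$ is spread, then so is $\min\{1,f\}$. To see this, fix all coordinates except $i$, and let $M>0$ be the maximum of $f$ over that coordinate. Then $\min\{1,f\}\ge f\min\{1,M\}/M$ and $\mathbb E_if\ge M/c_i$. Hence $\mathbb E_i\min\{1,f\}\ge\min\{1,M\}/c_i$.

Write $g^I=\mathbb E[g|Z_I]$. Averaging the defining inequality shows that a spread function satisfies

$$g^{I\cup\{i\}}\le c_i\,g^I,\qquad i\notin I. \tag{11}$$

Although no monotonicity is assumed, spread functions obey an approximate form of Harris's inequality.

**Lemma 6.** *For any finite family of spread functions $g_v$ with values in $[0,1]$, and any set of stages $I$,*

$$\mathbb E\prod_v(1-g_v)\ge\mathbb E\prod_v(1-g_v^I)-\sum_{i\notin I}(c_i-1)^2. \tag{12}$$

*Proof of Lemma 6:* It suffices to bound the loss when one coordinate $i\notin I$ is revealed. Condition on $Z_I$, and put

$$f_v=g_v^I,\qquad a_v=1-\min\{1,c_if_v\},\qquad H_v=1-g_v^{I\cup\{i\}}-a_v.$$

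Then $a_v\ge0$, and $H_v\ge0$ by (11). The conditional mean of $H_v$ is $\eta_v=1-f_v-a_v$, which lies in $[0,(c_i-1)f_v]$. Dropping the terms of degree at least two in the $H_v$ gives

$$\mathbb E_i\prod_v(a_v+H_v)\ge\prod_va_v+\sum_v\eta_v\prod_{w\ne v}a_w.$$

The right side is $\prod_v(a_v+\eta_v)=\prod_v(1-f_v)$ with the terms of degree at least two in the $\eta_v$ removed. Those terms sum to at most

$$\sum_{v<w}\eta_v\eta_w\prod_{u\ne v,w}(a_u+\eta_u)\le(c_i-1)^2\sum_{v<w}f_vf_w\prod_{u\ne v,w}(1-f_u).$$

The last sum is the probability of exactly two successes in independent trials with parameters $f_v$, so it is at most $1$. ∎

The error in (12) is large if there are too many stages outside $I$. We therefore leave out only a small random set of stages, and show that this already makes the $g_v^I$ small. This step uses the standard noise-stability formalism [14].

**Lemma 7.** *Let $\max_ib_i\le\mu\le1$, $\beta\in(0,1)$, and $0<T\le B$. Let $g_v$ be finitely many spread functions with values in $[0,1]$, such that $\mathbb Eg_v\le e^{-\beta B}$ for each $v$ and $\sum_v\mathbb Eg_v\le\lambda$. Then*

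$$\mathbb E\max_vg_v\le1-e^{-\lambda}+\lambda e^{-\beta T/2}+4\mu T\log(4/\beta). \tag{13}$$

*Proof of Lemma 7:* Let $I$ contain each stage independently with probability $\rho$, and define

$$\Sigma(\rho)=\sum_v\mathbb E\big[(g_v^I)^2\big],$$

where the expectation includes $I$. Every function on a finite product space has an orthogonal decomposition $g=\sum_Sg_S$, indexed by sets of coordinates, with $g^I=\sum_{S\subseteq I}g_S$ [14, Sec. 8.3]. Consequently

$$\Sigma(\rho)=\sum_v\sum_S\rho^{|S|}\,\mathbb E\big[g_{v,S}^2\big]$$

is a polynomial with nonnegative coefficients. Since $g_v\le1$, we have $\Sigma(1)\le\lambda$.

By (11), $g_v^I\le(\mathbb Eg_v)\prod_{i\in I}c_i$. Using $c_i-1\le2b_i$, we obtain

$$\Sigma(\rho)\le\sum_v(\mathbb Eg_v)^2\prod_i\big(1+\rho(c_i-1)\big)\le\lambda e^{(2\rho-\beta)B}.$$

Now put $t=T/B$ and choose $\rho=(\beta/4)^t$. Hölder's inequality gives

$$\Sigma(\rho)\le\Sigma(\beta/4)^t\,\Sigma(1)^{1-t}\le\lambda e^{-\beta T/2}. \tag{14}$$

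Moreover, $1-\rho\le t\log(4/\beta)$, so

$$\mathbb E\sum_{i\notin I}(c_i-1)^2\le(1-\rho)\,4\mu B\le4\mu T\log(4/\beta). \tag{15}$$

By (9) and Jensen's inequality, $\mathbb E\prod_v(1-g_v^I)\ge e^{-\lambda}-\Sigma(\rho)$. Average (12) over $I$, and apply (14), (15) and $\max_vg_v\le1-\prod_v(1-g_v)$. ∎

We now apply this to the tree.

**Lemma 8.** *Let $\mu,\beta,T$ be as in Lemma 7, and suppose $e^{-\tau}/\theta\le e^{-\beta B}$. Then*

$$\int_0^1\big(1-e^{-\nu(t)}\big)\,dt\le\frac\theta{1+\theta}+e^{-\beta T/2}+4\theta\mu T\log(4/\beta). \tag{16}$$

*Proof of Lemma 8:* Fix $\lambda>0$. Give mass $\pi(x)$ to each pair $(v,x)$ for which $v$ is alive in $x$. List these pairs in decreasing order of $\bar s_v(x)$ and retain the first $\lambda$ units of mass, splitting a pair if necessary. If the total is less than $\lambda$, retain everything. The retained masses $w(v,x)\le\pi(x)$ satisfy

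$$\sum_{v,x}w(v,x)\,\bar s_v(x)=\int_0^1\min\{\nu(t),\lambda\}\,dt. \tag{17}$$

Let $x'(v,x)$ attain the maximum defining $\bar s_v(x)$, and set

$$f_v(z)=\frac1\theta\sum_xw(v,x)\frac{V_{x'(v,x)}(z)}{Q(z)},\qquad g_v=\min\{1,f_v\}.$$

Each $g_v$ is spread. Under $Q$, we have $\mathbb Eg_v\le e^{-\tau}/\theta$ and $\sum_v\mathbb Eg_v\le\lambda/\theta$.

The left side of (17) equals

$$\sum_v\sum_{z\in D_v}\ \sum_xw(v,x)\,V_{x'(v,x)}(z)\,\mathbf 1\{z\in G_x\}.$$

Dropping the indicator bounds the innermost sum by $\theta Q(z)f_v(z)$. Keeping the indicator and using (5) bounds it by $e^BQ(z)\Pr(z\in G_X)=\theta Q(z)$. It is therefore at most $\theta Q(z)g_v(z)$. The sets $D_v$ are disjoint, so (17) is at most $\theta\,\mathbb E_Q\max_vg_v$. Lemma 7 now yields

$$\int_0^1\min\{\nu(t),\lambda\}\,dt\le\theta\big(1-e^{-\lambda/\theta}\big)+\lambda e^{-\beta T/2}+4\theta\mu T\log(4/\beta).$$

Multiply by $e^{-\lambda}$ and integrate over $\lambda>0$. This gives (16), because

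$$\int_0^\infty e^{-\lambda}\min\{\nu,\lambda\}\,d\lambda=1-e^{-\nu},\qquad\int_0^\infty e^{-\lambda}\,\theta\big(1-e^{-\lambda/\theta}\big)\,d\lambda=\frac\theta{1+\theta}.\qquad∎$$

It remains to choose the parameters. If $\theta\le\varepsilon$, both parts of the theorem follow from (6) and Lemma 3. If $\theta\ge1/\varepsilon$, both follow from $\kappa\le1$. So assume $\varepsilon<\theta<1/\varepsilon$, and put

$$r=\lceil4/\varepsilon^2\rceil,\qquad\Lambda=\sum_i\min\{b_i,1\},\qquad\tau=\frac\Lambda{4r}.$$

In both parts $\Lambda\ge N$. All requirements on $N$ below depend only on $\varepsilon$.

For large $N$, we have $\tau\le L$, since $L=B-\log\theta\ge\Lambda-\log(1/\varepsilon)$. Form blocks by adding stages until their truncated budgets $\min\{b_i,1\}$ sum to at least $2\tau$. If $N\ge2r$, each block uses at most $2\tau+1\le\Lambda/r$, so $r$ disjoint blocks can be formed. Lemmas 4 and 5 then give, for large $N$,

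$$\mathbb E\,s(X)\le\int_0^1\big(1-e^{-\nu(t)}\big)\,dt+\frac{3\varepsilon}4. \tag{18}$$

For (a), Jensen's inequality and $\int_0^1\nu\le\theta$ bound the integral by $1-e^{-\theta}$.

For (b), we have $\Lambda=B$. Take $\beta=1/(8r)$, $\mu=1/N$, and $T=\sqrt N$. Then $\tau=2\beta B$, so $e^{-\tau}/\theta\le e^{-\beta B}$ for large $N$. By Lemma 8, the integral is at most $\theta/(1+\theta)+\varepsilon/4$ for large $N$.

These bounds do not depend on $d$, the mechanism, or the decoder. Lemma 3 completes the proof. ∎

## III. Exact Coupling and Erasure Channels

The coupling in [1] is exact, whereas the one in Theorem 1 can fail without the adversary knowing. We first show that failure is unavoidable beyond binary inputs, and then that it can always be made detectable.

### A. Exact Coupling

**Proposition 1.** *For a ternary input and $\vec\ell=(\log\frac32,\log2)$, some $\vec\ell$-LAM is not $\vec\ell$-simulable. Moreover, fix $\ell,\Delta>0$. For all sufficiently large $n$, and every $\vec b\in[\ell,\infty)^n$ with $B\le n\ell+\Delta$, some $(\ell,\ldots,\ell)$-LAM on a finite alphabet is not $\vec b$-simulable.*

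*Proof:* In the ternary case, let the first stage name one of the two incorrect values uniformly at random. Its leakage is $\log\frac32$. The second stage then identifies $X$ with one bit.

A simulation would identify $X$ for every seed, so every pair of inputs would have disjoint output supports in at least one stage. The first stage can separate no pair in this way, since that requires leakage at least $\log2$. The second cannot separate all three pairs, since that requires leakage $\log3$.

For the second claim, apply Theorem 2(a) with $\varepsilon<\exp(-e^\Delta)$. It gives $\kappa<1$ for large $n$, whereas exact simulation of every mechanism would give $\kappa=1$. ∎

### B. Coupling through an Erasure Channel

Let $W^{(\alpha)}$ be the channel that outputs the whole transcript of $W$ with probability $1-\alpha$ and an erasure symbol otherwise, the choice being independent of everything else.

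**Proposition 2.** *For every $\vec\ell$-LAM $W$, the channel $W^{(\alpha)}$ is $\vec\ell$-simulable with $\alpha=0.752$. If $\vec\ell$ is integral, one can take $\alpha=(1-e^{-L})^{e^L-1}$. No $\alpha<1-\kappa(\vec\ell)$ works for all $\vec\ell$-LAMs.*

*Proof:* Further erasures can always be added, so it suffices to bound the erasure probability from above.

Suppose $L\le2$. At stage $i$, output an independent sample of $W(\cdot|X)$ with probability $a_i=(e^{\ell_i}-1)/(e^L-1)$, and erase otherwise. Since $\mathscr L(W)\le L$, the leakage of this stage is at most $\log(1-a_i+a_ie^L)=\ell_i$. Keep the first sample received. The probability of receiving none is at most

$$\exp\Big(-\sum_ia_i\Big)\le\exp\Big(-\frac L{e^L-1}\Big)\le\exp\Big(-\frac2{e^2-1}\Big)<0.74.$$

Suppose $L>2$, and put $p=e^{-L}$. Use Lemmas 1 and 2 with $\vec b=\vec\ell$. Output $A_j$ if $S=\{j\}$ with $j\le K$, and erase otherwise. With $u=(1-p)^K$, equation (4) shows that $y$ is output with probability $u(1-u)W(y|x)$. Choose the least $K$ with $u\le1/(2-p)$. Then $u\ge(1-p)/(2-p)$, and

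$$u(1-u)\ge\frac{1-p}{(2-p)^2}>0.248.$$

For integral budgets, take $K=e^L-1$ and send the digits of $J(X)$. Erase exactly when $J(X)=K+1$, which has probability $(1-p)^K$.

Finally, replacing erasures by any fixed transcript gives (3) with $\gamma=1-\alpha$. Hence $1-\alpha\le\kappa(\vec\ell)$. ∎

By Corollary 1, the least erasure probability that works for all mechanisms tends to $1/e$ for integral budgets as $n\to\infty$. Its worst value over all budgets lies between $1/2$ and $0.752$, and we have not determined it. Because the erasures are visible, the proposition also applies to additive measures of leakage.

**Corollary 2.** *For every $P_{UX}$ and every $\vec\ell$-LAM, there is an $\vec\ell$-LNM with*

$$I(U;Z^n)\ge0.248\,I(U;Y^n),$$

*and there is one with*

$$\mathsf G(U|Z^n)-\mathsf G(U)\ge0.248\,\big(\mathsf G(U|Y^n)-\mathsf G(U)\big).$$

*Proof:* An independent erasure with probability $\alpha$ multiplies each quantity by $1-\alpha$. Apply Proposition 2 and data processing, and then fix a seed that does at least as well as the average. ∎
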